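\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\npool}{n_{\mathrm{pool}}}
\newcommand{\amix}{a_{\mathrm{mix}}}
\newcommand{\rtok}{\rho_{\mathrm{tok}}}

\begin{document}
\begin{frontmatter}

\title{SetONet-Key Beyond Fixed Sensors: Universality on Variable Layouts and a Linear Token Cost on Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
SetONet-Key is an operator network that reads an unordered set of location--value pairs through position-only keys, value-only values, and a readout that is additive over query tokens. Its designers proved universality for scalar inputs at one fixed sensor set, and left the variable-cardinality and point-cloud regimes open. We settle both. For sampled functions, one network serves all sensor counts. On every closed family of layouts it comes arbitrarily close to the smallest worst-case error that any method can achieve. For point clouds with at most $M$ points, it is universal with $O(M+p)$ tokens, where $p$ is the number of output basis functions needed. For point clouds of unbounded size it is not universal: the approximable operators are exactly the weak solutions of a system of ultrahyperbolic equations of John type. An explicit quadratic functional, which mean pooling computes with one feature, needs $\Theta(M)$ tokens at fixed accuracy when token contributions are polynomially bounded. With no restriction on the parameters it needs $\Omega(M^{2/3}/\log^{1/3}M)$ tokens. The results cover vector-valued inputs and softplus mixing.
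\end{abstract}

\end{frontmatter}

\section{Introduction}

The solution of a partial differential equation depends on data such as a source term or a coefficient field, and a neural operator is a trainable surrogate for this dependence~\cite{kovachki}. In a DeepONet~\cite{chen,lu}, a branch network turns samples of the data into coefficients and a trunk network supplies the basis that they multiply. The samples must always come from the same sensors.

Tretiakov, Li and Kumar~\cite{setonet} removed this requirement by making the branch a set encoder. In their main variant, \emph{SetONet-Key}, each query token averages features of the sensor values with weights that depend only on the sensor positions. A shared readout acts on each token separately, and the results are combined linearly. Their Theorem~1 establishes universality for scalar inputs, one fixed sensor set, and a mixing function that takes both signs. They state that universality for variable cardinality and for point clouds is open.

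The usual argument for set encoders does not answer this question. It relies on the Stone--Weierstrass theorem, and so on multiplying pooled features, whereas SetONet-Key never multiplies features of different tokens. We determine when this restriction matters and what it costs. The contributions are the following.

\begin{itemize}
\item \textbf{Optimal approximation on variable layouts.}
For every family of weighted sensor layouts, of any cardinalities, we compute the exact infimum of the worst-case error of SetONet-Key (Theorem~\ref{thm:layouts}). For closed families it equals the optimum over all maps of the observations. This contains the theorem of~\cite{setonet}, without its restrictions to scalar inputs and sign-changing mixing functions.

\item \textbf{Universality on bounded point clouds with linearly many tokens.}
Every continuous operator on clouds of at most $M$ points can be approximated with $O((d_x+d_u)M+p)$ tokens (Theorem~\ref{thm:bounded}). The accuracy enters only through the size $p$ of the output basis.

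\item \textbf{The exact closure on unbounded point clouds.}
An operator can be approximated uniformly over all cardinalities if and only if it solves an explicit system of second-order equations (Theorem~\ref{thm:closure}). Some quadratic functionals do not.

\item \textbf{Lower bounds on the number of tokens.}
For one such functional and a fixed accuracy, the linear token count is optimal among networks with polynomially bounded token contributions. A bound of order $M^{2/3}/\log^{1/3}M$ holds for all networks (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} describes the architecture and some common tools. Sections~\ref{sec:layouts}--\ref{sec:lower} each prove one theorem. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

Guarantees under variable sampling are known for architectures with more general encoders. VIDON~\cite{vidon} approximates H\"older operators in mean square over the inputs, when the sensors are drawn uniformly at random. Function graph transformers~\cite{furuya} represent a function by a measure on its graph, as we do. They are universal with stacked self-attention layers as the sample points become equidistributed. Theorem~\ref{thm:layouts} uses one pooling step, is uniform over inputs and layouts, needs no prescribed sampling density, and identifies the optimal error.

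Deep Sets~\cite{zaheer} with mean pooling are universal for Wasserstein-continuous functionals, uniformly in the cardinality~\cite{bueno}. Yao, Levin and D\'iaz~\cite{yao} extend this result and give a general Stone--Weierstrass method for models of any input size. These results apply a joint nonlinear readout to all pooled features, so they do not cover SetONet-Key. The latent-dimension lower bounds of~\cite{wagstaff,syed} concern targets chosen separately for each $M$. Theorem~\ref{thm:lower} concerns a single Lipschitz target whose Deep Sets latent dimension is one.

Our proofs borrow from several sources. Identifying tokens by a constant value channel is an idea of~\cite{setonet}, and the optimal error in Theorem~\ref{thm:layouts} is the radius of information of optimal recovery~\cite{micchelli}. Theorem~\ref{thm:bounded} combines the superposition scheme of Kolmogorov, Ostrand and Kahane~\cite{kolmogorov,ostrand,kahane} with the error tolerance of Kashin representations~\cite{kashin,lyubarskii}. Theorem~\ref{thm:closure} follows the polynomial description of spans of ridge functions~\cite{lin}. Its equations go back to John~\cite{john}, and its combinatorial step uses the basic moves on contingency tables~\cite{diaconis}. Theorem~\ref{thm:lower} uses dithering, as in quantization theory, and polynomial reproduction by B-splines~\cite{strang}. It also uses a lemma on sums of a curve, whose closest predecessors are~\cite{kane,banakh}.

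\section{SetONet-Key for Variable Inputs}\label{sec:model}

\subsection{Architecture}

Let $\Omega_x\subset\R^{d_x}$, $U\subset\R^{d_u}$ and $\Omega_y\subset\R^{d_y}$ be nonempty compact sets of locations, values and queries, with the $\ell^\infty$ distance. The output space $\cH=C(\Omega_y;\R^{\dout})$ carries the sup-$\ell^\infty$ norm $\|\cdot\|$.

\paragraph{Inputs}
Observations $(x_j,u_j)$ with weights $w_j\ge0$ of sum one are identified with the measure $\mu=\sum_jw_j\delta_{(x_j,u_j)}$. Let $\cP$ be the compact space of probability measures on $\Omega_x\times U$, with the Wasserstein distance $W_1$. A \emph{cloud} of $M$ points has weights $w_j=1/M$, with repetitions allowed. These clouds form a compact set $\cP_M$, and $\bigcup_M\cP_M$ is dense in $\cP$.

\paragraph{Branch, trunk and output}
The network of~\cite{setonet} has a Key Net $k_\theta$ with values in $\R^{d_k}$, a Value Net $v_\theta$ with values in $\R^{d_v}$, queries $q_1,\dots,q_{\npool}$, a readout $\rtok:\R^{d_v}\to\R^{\dout}$, a matrix $W\in\R^{p\times\npool}$, and trunk outputs $t_1,\dots,t_p\in\cH$. It computes
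\begin{gather*}
\phi_k(x)=\amix\bigl(q_k\cdot k_\theta(\mathrm{PE}(x))/\sqrt{d_k}\bigr),\qquad
P_k(\mu)=\int\phi_k(x)\,v_\theta(u)\,d\mu(x,u),\\
\cT_\theta(\mu)(y)=b_0+\sum_{i=1}^p\Bigl(\sum_{k=1}^{\npool}W_{ik}\,\rtok(P_k(\mu))\Bigr)\odot t_i(y),
\end{gather*}
where $\odot$ is the entrywise product. This is the normalization implemented in~\cite[Appendix A]{setonet}. At fixed $M$, any other positive factor in place of $1/M$ can be absorbed into the Value Net. We assume throughout:
\begin{enumerate}
\item The positional encoding $\mathrm{PE}$ is a continuous injection.
\item The mixing function $\amix$ is continuous, and it is one-to-one on a nonempty open interval $I$. We put $J=\amix(I)$. We do not require $0\in J$, so softplus is allowed as well as $\tanh$.
\item All subnetworks are MLPs with a continuous non-polynomial activation.
\end{enumerate}
Such MLPs approximate every continuous map uniformly on compact sets~\cite{leshno}. We call $\cT:\cK\to\cH$, with $\cK\subset\cP$, \emph{approximable} if $\inf_\theta\sup_{\mu\in\cK}\|\cT(\mu)-\cT_\theta(\mu)\|=0$. Infima over $\theta$ include all network sizes.

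\subsection{Reduction to Product Features}

For $\phi\in C(\Omega_x)$ and $v\in C(U)$, write $\langle\phi,v\rangle_\mu=\int\phi(x)v(u)\,d\mu$. Let $\cS\subset C(\cP)$ be the closed linear span of the powers $\mu\mapsto\langle\phi,v\rangle_\mu^N$, $N\ge0$.

\begin{lemma}[Realization]\label{lem:realize}
Let $J_1,\dots,J_n\subset J$ be disjoint open intervals. Let $\phi_k\in C(\Omega_x;J_k)$, $v_k\in C(U)$ and $h_k\in C(\R;\R^{\dout})$. There are branches with $\npool=d_k=n$ and $d_v=n+1$ for which $\rtok(P_k(\mu))$ is arbitrarily close to $h_k(\langle\phi_k,v_k\rangle_\mu)$, uniformly in $k$ and $\mu\in\cP$.
\end{lemma}

\begin{proof}
Take the standard basis vectors as queries, the key map $\sqrt n\,(\amix^{-1}\circ\phi_k\circ\mathrm{PE}^{-1})_{k\le n}$, and the value map $(1,v_1,\dots,v_n)$. Both maps are continuous. The first entry of $P_k$ lies in $[\min\phi_k,\max\phi_k]\subset J_k$. Choose a continuous $\tau_k$ that equals one on this interval and vanishes outside $J_k$. The readout $(s_0,\dots,s_n)\mapsto\sum_k\tau_k(s_0)h_k(s_k)$ then gives exact equality. Replace the key and value maps by close MLPs, and the readout by an MLP that is close on a compact neighborhood of the attained rows.
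\end{proof}

\begin{lemma}[Scalar reduction]\label{lem:scalar}
Let $\cK\subset\cP$ be compact. A continuous $\cT:\cK\to\cH$ is approximable if and only if each component $\mu\mapsto\cT(\mu)(y)_\ell$ is a uniform limit on $\cK$ of elements of $\cS$.
\end{lemma}

\begin{proof}
On compact sets $\rtok$ is a limit of polynomials, and polynomials are spanned by powers of linear forms. Hence the components of $\cT_\theta$ lie in $\cS$, which proves necessity.

Conversely, the hypothesis and a partition of unity in $y$ approximate $\cT$ by a finite sum of terms $\langle\phi,v\rangle_\mu^N\,t(y)$ with $t\in\cH$. For $\tau\ne0$, the expression $\langle s+\tau\phi,v\rangle_\mu^N$ is a polynomial of degree at most $N$ in $s\in\R$. Its value $\tau^N\langle\phi,v\rangle_\mu^N$ at $s=0$ is therefore a fixed linear combination of its values at any $N+1$ distinct nodes. Choose the nodes of all the terms to be distinct points of $J$. For small $\tau$, the functions $s+\tau\phi$ have ranges in disjoint open subintervals of $J$. Apply Lemma~\ref{lem:realize} and approximate the functions $t$ by the trunk.
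\end{proof}

\paragraph{Table polynomials}
A \emph{table} is a matrix $B$ of nonnegative integers. Put $A^B=\prod A_{il}^{B_{il}}$ and $B!=\prod B_{il}!$. For nonnegative integer vectors $r,s$ with common sum $N$, let $H_{r,s}(A)$ be the sum of $A^B/B!$ over the tables with row sums $r$ and column sums $s$. This is the coefficient of $c^re^s$ in $(\sum c_ie_lA_{il})^N/N!$. If $A_{il}(\mu)=\langle\phi_i,\chi_l\rangle_\mu$, then
\begin{equation}\label{eq:gen}
\sum_{i,l}c_ie_lA_{il}(\mu)=\Bigl\langle\sum_ic_i\phi_i,\sum_le_l\chi_l\Bigr\rangle_\mu .
\end{equation}
The coefficients of a polynomial of given degree are fixed linear combinations of its values. Thus $\mu\mapsto H_{r,s}(A(\mu))$ belongs to $\cS$.

\paragraph{Shifted grids}
For $n\ge2$, $\delta>0$ and $1\le k\le n$, let
\begin{equation}\label{eq:grids}
E_k=\bigcup_{j\in\Z}\bigl[\delta(jn+k),\,\delta(jn+k+n-1)\bigr].
\end{equation}
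The set $E_k^d$ is a union of cubes of side $(n-1)\delta$ at mutual distance at least $\delta$. The complements of the $E_k$ are disjoint. Hence a point of $\R^d$ lies outside $E_k^d$ for at most $d$ values of $k$.

\section{Universal approximation on variable layouts}\label{sec:layouts}

A table polynomial records which positions and which values occur in a repeated draw from $\mu$, but not how they are paired. When $\mu$ lies on the graph of a function, the pairing can be recovered. We draw the positions with multiplicities that have distinct subset sums, so that the multiplicity of a value identifies the positions that carry it.

A \emph{layout} is a probability measure $\nu$ on $\Omega_x$, for example $\sum_jw_j\delta_{x_j}$. Sampling $g$ on $\nu$ produces $\mu_{g,\nu}=(\mathrm{id},g)_\#\nu$. Closures of families of layouts are taken in the weak topology.

\begin{theorem}[Optimal approximation on variable layouts]\label{thm:layouts}
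Let $\cG\subset C(\Omega_x;U)$ be nonempty and compact.
\begin{enumerate}
\item[(a)] Every continuous map from $\cK_\cG=\{\mu_{g,\nu}:g\in\cG,\ \nu\text{ a layout}\}$ to $\cH$ is approximable.
\item[(b)] For every continuous $\cT:\cG\to\cH$ and every nonempty family $\cN$ of layouts,
\[
\inf_\theta\ \sup_{\nu\in\cN}\ \sup_{g\in\cG}\ \|\cT(g)-\cT_\theta(\mu_{g,\nu})\|=R(\cN),
\]
where
\[
R(\cN)=\tfrac12\sup\bigl\{\|\cT(g)-\cT(g')\|:\ g,g'\in\cG,\ \nu\in\overline{\cN},\ g=g'\text{ on }\operatorname{supp}\nu\bigr\}.
\]
If $\cN$ is closed, no map from $\cP$ to $\cH$ has a smaller worst-case error.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $(g,\nu)\mapsto\mu_{g,\nu}$ is continuous, so $\cK_\cG$ is compact.

\paragraph{Step 1 (Matrices with one entry per row)}
Let $\mathcal A$ be the set of matrices of a given size with entries in $[0,1]$ and at most one nonzero entry in each row. We claim that on $\mathcal A$ every monomial is a uniform limit of linear combinations of table polynomials.

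A monomial that involves two entries of one row vanishes on $\mathcal A$. After relabeling rows, it remains to treat $\prod_{i=1}^mA_{i,l_i}^{b_i}$ with all $b_i\ge1$. For integers $j_i\ge0$, set
\[
r_i=2^{i-1}+2^mj_i\quad(i\le m),\qquad r_i=0\quad(i>m),\qquad s_l=\sum_{i\le m:\,l_i=l}r_i .
\]
Let $B$ be a table with these margins such that $A^B\not\equiv0$ on $\mathcal A$. Each row $i\le m$ of $B$ has a single nonzero entry, say in column $l_i'$. Reducing the column sums modulo $2^m$ and comparing binary digits gives $l_i'=l_i$. Therefore
\[
H_{r,s}(A)=\prod_{i=1}^m A_{i,l_i}^{r_i}/r_i!\qquad(A\in\mathcal A).
\]
It now suffices to approximate $t^{b_i}$ on $[0,1]$ by functions $t^{2^{i-1}}Q(t^{2^m})$ with $Q$ a polynomial. To do so, approximate $t^{b_i}$ by a continuous function that vanishes near zero, divide by $t^{2^{i-1}}$, and apply the Weierstrass theorem in the variable $t^{2^m}$.

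\paragraph{Step 2 (Reduction to such matrices)}
By the Stone--Weierstrass theorem, the functionals $F(\mu)=\int f\,d\mu^{\otimes N}$ with continuous $f$ are dense in $C(\cK_\cG)$. Fix one of them. Let $\omega_f$ be the modulus of continuity of $f$, and fix $n$ and $\delta$ in~\eqref{eq:grids}.

For each $k$, list the cubes $C_l$ of $E_k^{d_u}$ that meet $U$. Choose $u_l\in C_l\cap U$ and put $\chi_l(u)=\max\{0,1-3\operatorname{dist}(u,C_l)/\delta\}$. The supports of these functions have diameter at most $n\delta$ and mutual distance at least $\delta/3$. Their sum $\chi^{(k)}$ takes values in $[0,1]$ and equals one on $U\cap E_k^{d_u}$.

The family $\cG$ is equicontinuous. Hence $\Omega_x$ has a finite continuous partition of unity $(\phi_i)$ whose supports have diameter at most $\delta$, and on each of which every $g\in\cG$ oscillates by less than $\delta/3$. The image of such a support under $g$ meets the support of at most one $\chi_l$. So the matrix $A_{il}(\mu)=\langle\phi_i,\chi_l\rangle_\mu$ lies in $\mathcal A$ for every $\mu\in\cK_\cG$. Choose $x_i\in\operatorname{supp}\phi_i$ and set
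\[
F_k(\mu)=\sum_{i_1,l_1,\dots,i_N,l_N}f\bigl((x_{i_1},u_{l_1}),\dots,(x_{i_N},u_{l_N})\bigr)\prod_{j=1}^NA_{i_jl_j}(\mu).
\]
By Step~1, $F_k$ is a uniform limit on $\cK_\cG$ of elements of $\cS$. It differs from $\int f\cdot(\chi^{(k)})^{\otimes N}\,d\mu^{\otimes N}$ by at most $\omega_f(n\delta)$. At any $N$-tuple of values, $(\chi^{(k)})^{\otimes N}$ equals one for all but at most $Nd_u$ indices $k$. Thus
\[
\Bigl|F-\frac1n\sum_{k=1}^nF_k\Bigr|\le\frac{Nd_u}{n}\|f\|_\infty+\omega_f(n\delta).
\]
Take $n$ large and then $\delta$ small. Lemma~\ref{lem:scalar} gives (a).

\paragraph{Step 3 (The optimal error)}
We have $\mu_{g,\nu}=\mu_{g',\nu'}$ exactly when $\nu=\nu'$ and $g=g'$ on $\operatorname{supp}\nu$. By the triangle inequality, every map of the observations has worst-case error at least $R=R(\cN)$ on $\overline\cN$. A network is continuous on $\cP$, so its worst-case errors on $\cN$ and $\overline\cN$ agree. This proves the lower bounds.

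For the upper bound, let $\cK$ be the image of $\cG\times\overline\cN$ in $\cP$. For $\mu\in\cK$, let $T_\ell^+(\mu,y)$ and $T_\ell^-(\mu,y)$ be the maximum and minimum of $\cT(g)(y)_\ell$ over the pairs $(g,\nu)$ with image $\mu$. By compactness, $T_\ell^+$ is upper semicontinuous and $T_\ell^-$ is lower semicontinuous. Also $T_\ell^+-R\le T_\ell^-+R$.

The insertion theorem~\cite{tong} states that on a metric space a continuous function can be placed between an upper semicontinuous function and a lower semicontinuous majorant. It yields continuous functions $F_\ell$ on $\cK\times\Omega_y$ with $|F_\ell(\mu_{g,\nu},y)-\cT(g)(y)_\ell|\le R$. Extend them to $\cK_\cG\times\Omega_y$ by Tietze's theorem and apply (a).
\end{proof}

\paragraph{Remarks}
First, let $\cN_{h,\eta}$ consist of the layouts that give weight at least $\eta>0$ to each closed ball of radius $h$ centered in $\Omega_x$. This family is closed and its supports are $h$-dense. Hence
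\[
R(\cN_{h,\eta})\le\tfrac12\,\omega_\cT(2\omega_\cG(h)),
\]
where $\omega_\cT$ and $\omega_\cG$ are the moduli of continuity of $\cT$ and of the family $\cG$. The right side tends to zero with $h$. One network thus handles all these layouts, whatever their cardinalities and densities. A single equally weighted $h$-net recovers Theorem~1 of~\cite{setonet}.

Second, the closure in (b) matters. For equal weights, a small fill distance alone gives no guarantee, since adding many sensors near one point drives the layout to a Dirac mass.

Third, \cite{setonet} observes that its proof does not cover softmax normalization. Universality is false in that case, even for fixed sensors. A constant input $g\equiv u$ makes every token equal to $v_\theta(u)$. For $\dout=1$, the outputs on constant inputs then lie on one affine line in $\cH$. Collinearity survives limits, so the map $u\mapsto u+u^2y$, $y\in[0,1]$, cannot be approximated on the constants $u=0,1,2$.

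\section{Universal approximation on point clouds of bounded size}\label{sec:bounded}

A cloud may carry very different values at nearby positions, so the preceding argument does not apply. Instead we use the fact that its masses are rational. If a token's weights and values are generic constants on the cubes of a grid, one pooled number reveals the mass of every cube. This fails when a point falls between cubes, but with shifted grids only $O(M)$ tokens fail for any given cloud. We choose $W$ so that these tokens have little influence, and then iterate on the residual.

We use Kashin's theorem~\cite{kashin}: there is an absolute constant $\kappa>0$ such that each $\R^n$ has a subspace of dimension $\lfloor n/2\rfloor$ on which $\|z\|_1\ge\kappa\sqrt n\,\|z\|_2$.

For a continuous $\cT:\cK\to\cH$ on a compact set, let $p(\varepsilon)$ be the least $p\ge1$ for which some $t_1,\dots,t_p\in\cH$ satisfy
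\[
\sup_{\mu\in\cK}\ \inf_{b_1,\dots,b_p\in\R^{\dout}}\Bigl\|\cT(\mu)-\sum_{i=1}^pb_i\odot t_i\Bigr\|<\varepsilon .
\]
It is finite because $\cT(\cK)$ is compact.

\begin{theorem}[Universality with linearly many tokens]\label{thm:bounded}
There is an absolute constant $C_0$ with the following property. Let $\cK\subset\cP_1\cup\dots\cup\cP_M$ be compact, let $\cT:\cK\to\cH$ be continuous, and let $\varepsilon>0$. For every integer
\[
n\ge C_0\bigl((d_x+d_u)M+p(\varepsilon)\bigr),
\]
some network with $\npool=d_k=n$ and $d_v=n+1$ satisfies $\sup_{\mu\in\cK}\|\cT(\mu)-\cT_\theta(\mu)\|<\varepsilon$.
\end{theorem}

\begin{proof}
Put $p=p(\varepsilon)$, $r=(d_x+d_u)M$ and $C_0=\max\{2,16/\kappa^2\}$. Gluing local choices of the coefficients $b_i$ by a partition of unity gives a continuous $F:\cK\to\R^{p\times\dout}$ whose rows satisfy $\sup_\mu\|\cT(\mu)-\sum_iF_i(\mu)\odot t_i\|<\varepsilon$. It suffices to approximate $F$ arbitrarily well by the branch.

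\paragraph{Step 1 (A projection that tolerates $r$ failures)}
Let the rows of $W\in\R^{p\times n}$ be orthonormal vectors in a Kashin subspace. Define a norm on $\R^p$ by $|z|_W=\min\{\|a\|_\infty:Wa=z\}$. By duality,
\[
|z|_W=\max\{z\cdot z':\|W^\top z'\|_1\le1\}\le\|z\|_2/(\kappa\sqrt n).
\]
If $a\in\R^n$ has at most $r$ nonzero entries, then $\|Wa\|_2\le\sqrt r\,\|a\|_\infty$, and so
\begin{equation}\label{eq:sparse}
|Wa|_W\le\tfrac14\|a\|_\infty .
\end{equation}
For matrices with $\dout$ columns, $|\cdot|_W$ and $\|\cdot\|_\infty$ denote the maximum over the columns.

\paragraph{Step 2 (One round of approximation)}
Fix disjoint open intervals $J_1,\dots,J_n\subset J$. Call $\omega=(\phi_k,v_k)_{k\le n}$ \emph{admissible} if $\phi_k\in C(\Omega_x;J_k)$ and $v_k\in C(U)$. For $h=(h_k)_{k\le n}$, let $Y_{\omega,h}(\mu)$ be the matrix with rows $h_k(\langle\phi_k,v_k\rangle_\mu)$. We prove the following claim.

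\emph{Let $G:\cK\to\R^{p\times\dout}$ be continuous with $\sup|G|_W\le R$, where $R>0$. Arbitrarily close to any admissible $\omega$ there is an admissible $\omega'$ such that, for some continuous $h$ with $\|h\|_\infty\le R$,}
\[
\sup_{\cK}|G-WY_{\omega',h}|_W\le\tfrac23R.
\]

A partition of unity gives a continuous $a:\cK\to[-R,R]^{n\times\dout}$ with $|G-Wa|_W\le R/12$. Take $\delta$ in~\eqref{eq:grids} so small that $\|a(\mu)-a(\mu')\|_\infty\le R/12$ whenever $W_1(\mu,\mu')\le n\delta$.

Fix $k$, and list the cubes $C_i$ of $E_k^{d_x}$ that meet $\Omega_x$ and the cubes $C_l'$ of $E_k^{d_u}$ that meet $U$. Perturb $\phi_k$ and $v_k$ to continuous functions $\phi_k'$ and $v_k'$ that equal constants $c_i$ on $C_i\cap\Omega_x$ and $e_l$ on $C_l'\cap U$. Choose these constants algebraically independent over $\mathbb Q$. By uniform continuity and Tietze's theorem, the perturbation can be made arbitrarily small by decreasing $\delta$. In particular $\omega'$ is admissible.

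Call $\mu$ \emph{good for $k$} if it is supported in $E_k^{d_x+d_u}$. For such $\mu$,
\[
\langle\phi_k',v_k'\rangle_\mu=\sum_{i,l}c_ie_l\,\mu(C_i\times C_l').
\]
The masses are rational with denominator at most $M$. So this number takes finitely many values, and it determines all the masses. Two good clouds with the same value are therefore within $W_1$ distance $n\delta$. At each attained value, let $h_k$ be the $k$-th row of $a$ at one good cloud with that value. Extend $h_k$ continuously with values in $[-R,R]^{\dout}$.

The $k$-th row of $Y_{\omega',h}(\mu)-a(\mu)$ has norm at most $R/12$ if $\mu$ is good for $k$, and at most $2R$ otherwise. Each cloud fails to be good for at most $r$ indices. By~\eqref{eq:sparse}, the total error is at most $R/12+R/12+R/2=\frac23R$. This proves the claim.

\paragraph{Step 3 (Iteration and replacement by MLPs)}
Start from any admissible $\omega$, from $h=0$, and from a positive $R_0\ge\sup|F|_W$. Suppose that $\sup|F-WY_{\omega,h}|_W\le R_j:=(3/4)^jR_0$. Apply the claim to this residual to obtain $(\omega',h')$, taking $\omega'$ so close to $\omega$ that $\sup|WY_{\omega',h}-WY_{\omega,h}|_W\le R_j/12$. The pair $(\omega',h+h')$ then has residual at most $R_{j+1}$. Finitely many rounds make the residual as small as desired, with
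\begin{equation}\label{eq:amp}
\|h\|_\infty\le4R_0 .
\end{equation}
Lemma~\ref{lem:realize} and an MLP approximation of the $t_i$ finish the proof.
\end{proof}

\paragraph{Remarks}
First, the term $p(\varepsilon)$ is necessary. Every output of a network is built from the constant function and the $\npool$ functions $\sum_iW_{ik}t_i$. An error below $\varepsilon$ thus forces $\npool\ge p(\varepsilon)-1$.

Second, the theorem also applies to $M$ fixed sensors. There the construction of~\cite{setonet} spends one token on each hidden unit of a DeepONet branch, and gives no bound on their number.

\section{The closure on point clouds of unbounded size}\label{sec:closure}

When the cardinality is unbounded, masses can vary continuously. On a finite grid of positions and values the input is then a real matrix, and a product feature pairs it with a matrix of rank one. Each vanishing $2\times2$ minor gives a differential equation for the output. We show that there is no other obstruction.

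A \emph{grid} consists of distinct points $x_0,\dots,x_m\in\Omega_x$ and distinct points $u_0,\dots,u_L\in U$. Put $\alpha_0=\delta_{x_0}$ and $\alpha_i=\delta_{x_i}-\delta_{x_0}$ for $i\ge1$. Define $\alpha_l'$ from the $u_l$ in the same way. Each probability measure on the grid has a unique expression
\[
\mu_Z=\sum_{i,l}Z_{il}\,\alpha_i\otimes\alpha_l',\qquad Z_{00}=1 .
\]
The remaining entries of $Z$ range over a simplex $\Delta$ with nonempty interior. Write $\partial_{il}=\partial/\partial Z_{il}$. We say that $F\in C(\cP)$ \emph{satisfies John's equations} if, on every grid,
\begin{equation}\label{eq:john}
(\partial_{il}\partial_{i'l'}-\partial_{il'}\partial_{i'l})\,F(\mu_Z)=0\qquad\bigl(i<i',\ l<l',\ (i,l)\ne(0,0)\bigr)
\end{equation}
in the sense of distributions on the interior of $\Delta$.

\begin{theorem}[Exact closure]\label{thm:closure}
A continuous $\cT:\cP\to\cH$ is approximable on $\bigcup_M\cP_M$ if and only if every component $\mu\mapsto\cT(\mu)(y)_\ell$ satisfies John's equations.
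\end{theorem}

\begin{proof}
By density of $\bigcup_M\cP_M$ and Lemma~\ref{lem:scalar}, we must show that $\cS$ is the set of solutions.

\paragraph{Step 1 (Necessity)}
On a grid, $\langle\phi,v\rangle_{\mu_Z}=\sum c_ie_lZ_{il}$, where $c_i=\int\phi\,d\alpha_i$ and $e_l=\int v\,d\alpha_l'$. Every power of this expression solves~\eqref{eq:john}. Linear combinations and uniform limits preserve distributional solutions.

\paragraph{Step 2 (Reduction to one grid)}
Let $F$ be a solution. Take fine nets $(x_i)$ and $(u_l)$, with continuous partitions of unity $(\phi_i)$ and $(\chi_l)$ supported near their points. The measure
\[
\Pi\mu=\sum_{i,l}\langle\phi_i,\chi_l\rangle_\mu\,\delta_{(x_i,u_l)}
\]
is uniformly close to $\mu$ in $W_1$. So it suffices to prove that $F\circ\Pi\in\cS$. We have $\sum_i\phi_i\delta_{x_i}=\alpha_0+\sum_{i\ge1}\phi_i\alpha_i$, and likewise for the values. Redefining $\phi_0=\chi_0=1$, we obtain $\Pi\mu=\mu_{Z(\mu)}$ with $Z_{il}(\mu)=\langle\phi_i,\chi_l\rangle_\mu$.

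\paragraph{Step 3 (Reduction to polynomial solutions)}
Dilate $Z\mapsto F(\mu_Z)$ slightly about an interior point of $\Delta$, and mollify. This gives a smooth solution on a convex open neighborhood of $\Delta$ that is uniformly close to the original on $\Delta$.

The Malgrange--Ehrenpreis approximation theorem~\cite[\S7.6]{hormander} states that on a convex open set, each smooth solution of a system $P_j(\partial)f=0$ with constant coefficients is a locally uniform limit of linear combinations of exponential-polynomial solutions. These solutions are entire. Since~\eqref{eq:john} contains only second derivatives, each homogeneous term of their Taylor series is again a solution. Taking real parts, we need only treat a real homogeneous polynomial solution $f$, say of degree $N$.

\paragraph{Step 4 (Polynomial solutions are sums of table polynomials)}
Write $f=\sum_Bf_BZ^B/B!$, over tables with $B_{00}=0$. Equation~\eqref{eq:john} says that $f_B$ does not change when two units at $(i,l)$ and $(i',l')$, with $i<i'$ and $l<l'$, are moved to $(i,l')$ and $(i',l)$. This move preserves the margins and the condition $B_{00}=0$, and it lowers $\sum_{i,l}il\,B_{il}$.

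Repeating the move leads to a table that pairs the row indices in increasing order with the column indices in decreasing order. That table is determined by its margins. Hence $f_B$ depends only on the margins of $B$. It follows that $f$ is a linear combination of the polynomials $H_{r,s}(Z^\circ)$, where $Z^\circ$ is $Z$ with its corner entry replaced by zero. By~\eqref{eq:gen}, at $Z=Z(\mu)$ these are the coefficients in $(c,e)$ of
\[
\frac1{N!}\Bigl(\Bigl\langle\sum_ic_i\phi_i,\sum_le_l\chi_l\Bigr\rangle_\mu-c_0e_0\Bigr)^N .
\]
This function of $\mu$ lies in $\cS$ for every $(c,e)$, and so do its coefficients.
\end{proof}

\paragraph{Remarks}
First, the equations are a real restriction. For $\Omega_x=[0,1]^{d_x}$ and $U=[0,1]^{d_u}$, let
\begin{equation}\label{eq:target}
F_*(\mu)=\Bigl(\int\bigl(x^{(1)}-u^{(1)}\bigr)^2\,d\mu\Bigr)^2,
\end{equation}
where the superscript denotes the first coordinate. On the grid with first coordinates $(x_0,x_1,x_2)=(\frac12,0,1)$ and $(u_0,u_1)=(0,1)$, one finds $(\partial_{10}\partial_{21}-\partial_{11}\partial_{20})F_*=-1$. So SetONet-Key is not universal on point clouds of unbounded size.

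Second, the obstruction disappears if the Value Net also receives the position, as it does for the Derivative benchmark of~\cite{setonet}. A token with constant weight is then a mean-pooled Deep Sets model, which is universal for functionals on $\cP$~\cite{bueno}.

\section{Lower bounds on the number of tokens}\label{sec:lower}

By Theorem~\ref{thm:closure}, a network that approximates $F_*$ on $\cP_M$ must exploit the discreteness of the masses. We hide this discreteness with a few auxiliary points placed between the grid positions. If there are few tokens, these points can imitate fractional masses for all tokens at once while barely changing $F_*$. John's equations then apply again.

In this section $\Omega_x=[0,1]^{d_x}$, $U=[0,1]^{d_u}$, $\dout=1$, and the query point is fixed. The output has the form $G=b_0+\sum_kG_k$, where $G_k(\mu)=\bigl(\sum_iW_{ik}t_i(y)\bigr)\rtok(P_k(\mu))$. The \emph{amplitude} of the network is $\sum_k\sup_{\cP_M}|G_k|$.

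\begin{theorem}[Token cost of a quadratic functional]\label{thm:lower}
Suppose that a network satisfies $|G-F_*|\le1/500$ on $\cP_M$.
\begin{enumerate}
\item[(a)] There are absolute constants $c>0$ and $M_0$ such that, for $M\ge M_0$,
\[
\min\{\npool,d_v\}\ge c\,M^{2/3}(\log M)^{-1/3}.
\]
\item[(b)] If $\beta>0$, $M\ge M_0(\beta)$, and the amplitude is at most $M^\beta$, then
\[
\npool>\frac{M}{5000(\beta+1)} .
\]
\end{enumerate}
Conversely, for every $\varepsilon>0$, some network with $O((d_x+d_u)M)$ tokens and amplitude at most $5$ has error below $\varepsilon$ on $\cP_M$. The implied constant is absolute.
\end{theorem}

The exact imitation needed for (a) comes from the next lemma. Its proof uses the theorem of Stromquist and Woodall~\cite{stromquist}: given $q$ nonatomic probability measures on $[0,1]$ and $\vartheta\in[0,1]$, some union of at most $q$ intervals has measure $\vartheta$ under each of them.

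\begin{lemma}[Segments in sums of a curve]\label{lem:segment}
Let $\gamma:[0,1]\to\R^n$ be continuous, with $\gamma(0)=0$ and $\gamma(1)=e$. Let $\Gamma_K$ be the set of sums of $K$ points of its image. For some $K\le Cn^{3/2}\sqrt{\log(2n)}$, with $C$ absolute, and some $w\in\R^n$, we have $w+\vartheta e\in\Gamma_K$ for all $\vartheta\in[0,1]$.
\end{lemma}

\begin{proof}
We may assume that $e\ne0$ and that the curve spans $\R^n$. The sets $\Gamma_K$ are compact and increase with $K$. Put $q=n+1$.

\paragraph{Step 1 (One fraction at a time)}
We claim that $\vartheta e\in\Gamma_q-\Gamma_q$ for every $\vartheta\in[0,1]$. If $\gamma$ is $C^1$, apply the Stromquist--Woodall theorem to Lebesgue measure and to the $n$ measures with densities proportional to $\gamma_k'+\|\gamma_k'\|_\infty+1$. The resulting set $S$ satisfies $\int_S\gamma'=\vartheta e$, which is the claim. The general case follows by uniform approximation and compactness.

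\paragraph{Step 2 (Many fractions from one base point)}
Choose $t_1,\dots,t_n$ to maximize $|\det(\gamma(t_1),\dots,\gamma(t_n))|$, and use these vectors as the coordinate basis. By Cramer's rule the curve lies in $[-1,1]^n$. Thus the volumes satisfy $|\Gamma_K|\le(2K)^n$. The map $s\mapsto\sum_i\gamma(s_it_i)$ on $[0,1]^n$ induces a self-map of $\R^n/\Z^n$ that is homotopic to the identity, and hence onto. Therefore $|\Gamma_q|\ge|\Gamma_n|\ge1$.

Let $L=\lceil\sqrt{n\log(2n)}\rceil$ and $\varrho=(2(L+1)q)^{-n/L}$. By telescoping, some $1\le j\le L$ satisfies $|\Gamma_{jq}|\ge\varrho|A|$, where $A=\Gamma_{(j+1)q}$. If $\vartheta e=a-b$ with $a,b\in\Gamma_q$, then $\Gamma_{jq}+b\subset A\cap(A-\vartheta e)$. So $|A\cap(A-\vartheta e)|\ge\varrho|A|$ for every $\vartheta\in[0,1]$. By Fubini's theorem, some $w_0\in A$ satisfies $w_0+\vartheta e\in A$ on a Borel set $E\subset[0,1)$ of measure at least $\varrho$.

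\paragraph{Step 3 (Filling the segment)}
Identify $[0,1)$ with $\R/\Z$. Say that a subset \emph{costs at most $K$} if some $w$ satisfies $w+\vartheta e\in\Gamma_K$ for all $\vartheta$ in that subset. If two sets cost at most $K$ and $K'$, with base points $w$ and $w'$, their sum modulo one costs at most $K+K'+1$. Indeed, use the base point $w+w'+e$, and add the summand $e$ when $\vartheta+\vartheta'<1$ and the summand $0$ otherwise.

The set $E$ costs at most $(L+1)q$, and by Step~1 each set $\{0,\vartheta\}$ costs at most $q$. The complement of $E+\{0,\vartheta\}$ has measure $(1-|E|)^2$ on average over $\vartheta$. After $m=\lceil\log_2(1/\varrho)\rceil$ well-chosen additions of this kind, the complement has measure at most $(1-\varrho)^{1/\varrho}<1/2$. The sum of the resulting set with itself is the whole circle. Its cost is at most
\[
2\bigl((L+1)q+m(q+1)\bigr)+1=O\bigl(n^{3/2}\sqrt{\log(2n)}\bigr).
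\]
Compactness supplies the endpoint $\vartheta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the converse, run the proof of Theorem~\ref{thm:bounded} with $p=1$, $t_1=1$ and $F=F_*$. Since $0\le F_*\le1$, we can take $R_0=1/\sum_k|W_{1k}|$. By~\eqref{eq:amp} the amplitude is at most $4$ before the replacement by MLPs, and at most $5$ after it.

For the lower bounds we vary only the first coordinates of $x$ and $u$, and set the others to zero. Write $n=\npool$.

\paragraph{Step 1 (A test that every token passes)}
On $2\times2$ matrices let $\Box=\partial_{11}\partial_{22}-\partial_{12}\partial_{21}$. For $c\in\R^2$ and smooth $g:\R^2\to\R$, the chain rule gives $\Box[g(c^\top Z)]=0$. Hence, for every $\Psi\in C_c^\infty(\R^{2\times2})$,
\begin{equation}\label{eq:null}
\int g(c^\top Z)\,\Box\Psi(Z)\,dZ=0 .
\end{equation}
The image of the measure $\Box\Psi\,dZ$ under $Z\mapsto c^\top Z$ is therefore zero, so~\eqref{eq:null} holds for all continuous $g$.

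Let $\psi_1$ be a smooth unimodal probability density supported in $(0,\frac15)$, with maximum at most $5.5$. Put $\psi(Z)=\prod_{i,l}\psi_1(Z_{il})$. Then $\|\Box\psi\|_1\le2\cdot11^2<250$. The function
\[
f(Z)=\tfrac1{16}\,(1-Z_{11}+3Z_{12}+3Z_{21}-Z_{22})^2
\]
satisfies $\Box f=-1$, so $\int f\,\Box\psi=-1$.

\paragraph{Step 2 (Clouds with auxiliary points)}
Let $x_0=\frac12$, $x_1=u_1=0$ and $x_2=u_2=1$. Let $K\le M/5000$, and let $N$ be an integer $2\times2$ matrix with entries in $[0,M/5]$. Consider a cloud $\mu$ with $\lfloor M/2\rfloor$ points of value $u_1$ and $\lceil M/2\rceil$ points of value $u_2$. Among the points of value $u_l$, place $N_{il}$ at $x_i$ for $i=1,2$, place $2K$ \emph{auxiliary} points anywhere, and place the rest at $x_0$. This is possible for large $M$.

If all auxiliary points are at $x_0$, then $F_*(\mu)=f(N/M)$. Moving them changes the integral in~\eqref{eq:target} by at most $4K/M$, and its square by at most $8K/M$. Every such cloud thus satisfies
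\begin{equation}\label{eq:close}
|G(\mu)-f(N/M)|\le\frac1{500}+\frac8{5000}=\frac{0.9}{250}.
\end{equation}
Put $c_{ki}=\phi_k(x_i)-\phi_k(x_0)$ and $c_k=(c_{k1},c_{k2})^\top$. Then
\begin{equation}\label{eq:row}
P_k(\mu)=\mathrm{const}+\frac1M\sum_{l=1}^2v_\theta(u_l)\Bigl((c_k^\top N)_l+\sum_{\zeta}\bigl(\phi_k(\zeta)-\phi_k(x_0)\bigr)\Bigr),
\end{equation}
where $\zeta$ runs over the positions of the auxiliary points of value $u_l$.

\paragraph{Step 3 (Exact imitation of fractional masses)}
Suppose that $Cn^{3/2}\sqrt{\log(2n)}\le M/5000$. For $i=1,2$, apply Lemma~\ref{lem:segment}, with a common $K$, to
\[
\gamma_i(t)=\bigl(\phi_k(x_0+t(x_i-x_0))-\phi_k(x_0)\bigr)_{k\le n},
\]
and call the base points $w_i$. For $Z\in[0,\frac15]^{2\times2}$, let $N=\lfloor MZ\rfloor$ entrywise. For each $(i,l)$, place $K$ auxiliary points of value $u_l$ between $x_0$ and $x_i$ so that the corresponding points of $\gamma_i$ sum to $w_i+(MZ_{il}-N_{il})\gamma_i(1)$. Call the resulting cloud $\mu(Z)$.

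By~\eqref{eq:row}, $P_k(\mu(Z))$ is an affine function of $c_k^\top Z$. So~\eqref{eq:null} gives $\int G(\mu(Z))\,\Box\psi(Z)\,dZ=0$. Together with~\eqref{eq:close}, this yields
\[
1=\Bigl|\int\bigl(G(\mu(Z))-f(Z)\bigr)\Box\psi(Z)\,dZ\Bigr|\le0.9+O(1/M),
\]
which is false for large $M$. This proves the bound on $\npool$ in (a).

For $d_v$, exchange the roles of positions and values, which leaves $F_*$ and $f$ unchanged. The cloud now has $\lfloor M/2\rfloor$ points at $x_1$ and the rest at $x_2$. The default value is $u_0=\frac12$, and the auxiliary points have free values. Apply Lemma~\ref{lem:segment} in $\R^{d_v}$ to the curves $t\mapsto v_\theta(u_0+t(u_l-u_0))-v_\theta(u_0)$. We obtain
\[
P_k(\mu(Z))=\mathrm{const}+\sum_{i,l}\phi_k(x_i)\,Z_{il}\,\bigl(v_\theta(u_l)-v_\theta(u_0)\bigr).
\]
This depends only on $(\phi_k(x_1),\phi_k(x_2))Z$, so the same contradiction follows. Part (a) is proved.

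\paragraph{Step 4 (Random imitation of fractional masses)}
For (b), let $s=\lfloor\beta\rfloor+1$ and suppose that $K:=ns\le M/5000$. For $\vartheta\in[0,1]$, let $\zeta_{ki}(\vartheta)$ be the first point on the segment from $x_0$ to $x_i$ at which $\phi_k=\phi_k(x_0)+\vartheta c_{ki}$. It exists by the intermediate value theorem, and it is monotone in $\vartheta$. For each $(k,i,l)$, place $s$ auxiliary points of value $u_l$ at positions $\zeta_{ki}(\vartheta)$, with all the $\vartheta$ independent and uniform. Call the resulting random cloud $\mu^N$.

Put $\lambda(z)=M^{-4}(\Box\psi)(z/M)$. Convergence of Riemann sums and~\eqref{eq:close} give
\begin{equation}\label{eq:gap}
\Bigl|\sum_N\lambda(N)\,\mathbb E\,G(\mu^N)\Bigr|\ge0.1-o(1)\qquad(M\to\infty),
\end{equation}
uniformly over the networks considered.

Fix $k$, and condition on the auxiliary points that belong to the other tokens. By~\eqref{eq:row},
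\[
G_k(\mu^N)=g\bigl(c_k^\top(N+\Theta)\bigr),
\]
where $g$ is continuous and does not depend on $N$. The entries of $\Theta$ are independent sums of $s$ uniform variables. After truncation we may assume that $|g|\le\sup_{\cP_M}|G_k|$ everywhere. Let $b$ be the density of $\Theta$, a tensor B-spline supported in $[0,s]^4$. The conditional contribution of token $k$ to~\eqref{eq:gap} is
\begin{equation}\label{eq:contribution}
\int g(c_k^\top z)\sum_N\lambda(N)\,b(z-N)\,dz .
\end{equation}

\paragraph{Step 5 (From the lattice to the continuum)}
The Fourier transform of $b$ vanishes to order at least $s$ at each nonzero point of $2\pi\Z^4$. For a multi-index $\alpha$ with $|\alpha|<s$, the periodic function $\sum_N(z-N)^\alpha b(z-N)$ therefore has only a constant Fourier term. It equals $\int t^\alpha b(t)\,dt$ almost everywhere.

The derivatives of $\lambda$ of order $s$ are $O_s(M^{-4-s})$. Expanding $\lambda$ about $z$ to degree $s-1$ gives
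\[
\Bigl|\sum_N\lambda(N)\,b(z-N)-(\lambda*b)(z)\Bigr|=O_s(M^{-4-s})
\]
almost everywhere. Both terms vanish outside a set of volume $O_s(M^4)$. Moreover $\lambda*b=\Box\Psi$ with $\Psi=M^{-2}\psi(\cdot/M)*b\in C_c^\infty$. By~\eqref{eq:null}, the quantity~\eqref{eq:contribution} is $O_s(M^{-s})\sup_{\cP_M}|G_k|$.

Average over the conditioning and sum over $k$. The same estimate, with constant $g$, covers the bias, which satisfies $|b_0|\le M^\beta+2$. The left side of~\eqref{eq:gap} is thus $O_s(M^{\beta-s})$, a contradiction for large $M$. Hence $ns>M/5000$, which gives (b).
\end{proof}

\paragraph{Remarks}
First, neither lower bound restricts the key dimension or the widths, depths or Lipschitz constants of the subnetworks. The token bounds also hold for any value dimension.

Second, repeated points are only a convenience. By continuity, the worst-case error on $\cP_M$ equals the worst-case error on clouds with distinct positions.

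\section{Summary and Conclusion}\label{sec:conclusion}

The effect of separating keys from values depends on the kind of input. For samples of functions from a compact class, SetONet-Key loses no approximation power: its error can be brought arbitrarily close to the optimum on every closed family of layouts. For general point clouds it is universal at each bounded cardinality, with $O(M+p)$ tokens in fixed dimension. Across all cardinalities it approximates exactly the solutions of John's equations. For the functional~\eqref{eq:target}, the optimal token count at polynomial amplitude is $\Theta(M)$.

Two questions remain. We do not know whether the linear lower bound holds without the amplitude condition. A version of Lemma~\ref{lem:segment} with $K=O(n)$ would prove it, for both $\npool$ and $d_v$. In addition, our upper bounds do not control the widths of the subnetworks, and Theorem~\ref{thm:layouts} gives no explicit token count. Such estimates would be a first step toward generalization bounds.

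\end{document}
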